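# How Many Demonstrations Does Semi-Supervised Cross-Domain Imitation Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised cross-domain imitation learning combines a source-domain expert, unlabeled target transitions, and a few target demonstrations, without a known correspondence between the domains. We determine how many demonstrations the source saves. Suppose that the travel-time geometry of the source is approximately that of a Lipschitz manifold of dimension $d\ge3$, and that an unknown map matches the two domains up to error $\delta$. Without the source, imitation to accuracy $\varepsilon$ requires order $\varepsilon^{-d}$ demonstrations. With it, the minimax number for $\delta\ll\varepsilon$ is

$$\varepsilon^{-2}+\varepsilon^{-d}(\delta/\varepsilon)^{d/(d-1)},$$

up to a logarithm in the first term and an arbitrarily small change in the exponent $d/(d-1)$. One tuning-free algorithm attains this bound and retains the target-only guarantee when the source is useless. No smoothness or parametric form is assumed for the dynamics, the experts, or the correspondence. The main tool is a sharp rigidity theorem for approximate isometries of Lipschitz manifolds.

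## 1 Introduction

Imitation learning is limited by the cost of expert demonstrations. Cross-domain imitation learning (CDIL) tries to lower this cost by reusing an expert from another domain, such as a simulator or a different robot. The two domains have different states and actions, so the learner must also discover how they correspond.

Two approaches came first. (1) *Supervised* methods learn the correspondence from proxy tasks demonstrated in both domains (Kim et al., 2020; Raychaudhuri et al., 2021). (2) *Unsupervised* methods match the geometry of the domains, which recovers the expert only up to an isometry (Fickinger et al., 2022).

Chu et al. (2026) proposed *semi-supervised* CDIL, in which a few target demonstrations accompany unlabeled target data. Their algorithm, AdaptDICE, performs well empirically. Its analysis bounds a density-ratio error by the better of a source error and a target error, given an oracle weight. It bounds neither the source error nor the number of demonstrations. This leaves open the premise of the setting: is it cheaper to learn an arbitrary unknown correspondence than to learn the expert directly?

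We answer this question with nearly matching upper and lower bounds. With $n$ demonstrations and enough unlabeled data, the worst-case imitation gaps are as follows.

| Available information | Imitation gap |
|---|---|
| Source, no demonstrations | $\Omega(1)$ |
| Demonstrations, no source | $\Omega(n^{-1/d})$ |
| Both, with mismatch $\delta\le n^{-1/d}$ | $\tilde\Theta(n^{-1/2})+n^{-1/d}(\delta n^{1/d})^{1/d\pm o(1)}$ |

Thus the source improves the rate exactly when the mismatch is of smaller order than the target-only error. When the mismatch is polynomially small, the dimension disappears from the rate. The argument has three components.

- **Rigidity of cross-domain mappings.** Two approximate correspondences that nearly agree on a net nearly agree everywhere, with any Hölder exponent below $1/d$.
- **Multiscale critics.** Rigidity yields a small family of test functions that distinguishes all transferred experts from unpaired demonstrations.
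- **Matching lower bounds.** A geometry containing snowflake curves shows that the exponent $1/d$ is optimal.

## 2 Preliminaries

### 2.1 Cross-Domain Imitation Learning

Each domain is a finite communicating MDP $(\mathcal S,\mathcal A,P,\mu,\gamma)$ with at least two states. Let $T(s,s')$ be the least expected time to reach $s'$ from $s$, and let $D=\max T$. The *travel-time metric* is

$$\rho(s,s')=\max\{T(s,s'),T(s',s)\}/D.$$

It has diameter one and does not depend on how states and actions are represented.

A policy $\pi$ has state occupancy $\nu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$. The source and target experts are arbitrary stationary policies, with occupancies $\nu_{\rm src}$ and $\nu_{\rm tar}$. We evaluate a target policy by

$$\operatorname{Gap}(\pi)=W(\nu^\pi,\nu_{\rm tar}),$$

where $W$ is the 1-Wasserstein distance for $\rho_{\rm tar}$. By duality, this is the largest loss in normalized return over all 1-Lipschitz state rewards. Durugkar et al. (2021) use a similar time-based Wasserstein distance.

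### 2.2 Approximate Isometries

For a map $F$ between metric spaces, let $\operatorname{dis}F=\sup_{x,x'}|\rho(Fx,Fx')-\rho(x,x')|$. An *$r$-net* is a set within distance $r$ of every point. We call $F$ a *$\delta$-isometry* if $\operatorname{dis}F\le\delta$ and its image is a $\delta$-net. It need not be continuous or injective.

For each such $F$, fix a map $F^-$ with $\rho(FF^-y,y)\le\delta$. Then $\operatorname{dis}F^-\le3\delta$ and $\rho(F^-Fx,x)\le2\delta$. For a self-map $g$, write $\|g\|=\sup_x\rho(gx,x)$.

Fix $d\ge3$, $L\ge1$, and a compact Lipschitz $d$-manifold $(M,\rho_0)$, possibly with boundary. That is, $M$ is a compact metric space that is locally bi-Lipschitz to open subsets of a closed half-space in $\mathbb R^d$. Cubes, tori and spheres are examples. A metric space $X=(M,\rho_X)$ is *admissible* if $\rho_0/L\le\rho_X\le L\rho_0$.

## 3 Methodology

### 3.1 Semi-Supervised CDIL

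The imitator has the following information.

- **Source domain:** the metric $\rho_{\rm src}$ and the occupancy $\nu_{\rm src}$.
- **Labeled target data:** $n$ independent expert trajectories. Stopping each at an independent geometric time gives $n$ samples from $\nu_{\rm tar}$, with empirical measure $\hat p$.
- **Unlabeled target data:** estimates $\hat P,\hat\mu$ that are independent of the demonstrations.

Let $\zeta$ be the largest $\ell_1$ error among $\hat\mu$ and the rows of $\hat P$, and put $\xi=\zeta\,(D_{\rm tar}+1/(1-\gamma))$. With $m$ samples of each row and of the initial state, $\mathbb E\zeta=O(\sqrt{(|\mathcal S_{\rm tar}|+\log|\mathcal A_{\rm tar}|)/m})$. So polynomially many unlabeled transitions make $\xi$ negligible.

An instance belongs to the class $\mathcal P(\delta)$ if both conditions below hold.

- **(A1)** There is a $\delta$-isometry from some admissible $X$ to $\mathcal S_{\rm src}$.
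- **(A2)** There is a $\delta$-isometry $F^*:\mathcal S_{\rm src}\to\mathcal S_{\rm tar}$ with $W(F^*_\#\nu_{\rm src},\nu_{\rm tar})\le\delta$.

Isomorphic domains with corresponding experts satisfy (A2) with $\delta=0$. The condition also permits different action sets, state counts, transition laws and overall speeds.

**Example.** Let the source live on a grid of mesh $1/q$ in $[0,1]^d$. Suppose each transition moves at most $k$ cells, and each adjacent cell can be reached in at most $k$ expected steps. The transition probabilities are otherwise arbitrary. Then $\rho_{\rm src}$ is $L$-bi-Lipschitz to Euclidean distance with $L=L(k,d)$. It extends to the admissible metric

$$\rho_X(x,y)=\min\Big\{L|x-y|,\ \min_{s,s'}\big(L|x-s|+\rho_{\rm src}(s,s')+L|s'-y|\big)\Big\},$$

so (A1) holds with $\delta=O(1/q)$.

### 3.2 Proposed Algorithm

Let $Y$ be $\mathcal S_{\rm tar}$ with the travel-time metric $\hat\rho$ of $\hat P$, and let $\hat W$ be its Wasserstein distance. If $\hat P$ is not communicating, the algorithm returns any policy. Let $\mathcal G_\eta$ be the set of $\eta$-isometries $\mathcal S_{\rm src}\to Y$. Each $F\in\mathcal G_\eta$ proposes the occupancy $\nu_F=F_\#\nu_{\rm src}$.

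**Critic loss.** A family of critics $f$ assigns a function $f_{F,F'}:Y\to\mathbb R$ to each ordered pair in $\mathcal G_\eta$. Let $\operatorname{Lip}(f)$ be their largest Lipschitz constant, and put $\|\nu\|_f=\max_{F,F'}|\nu(f_{F,F'})|$. Define

$$\mathcal L_\eta(f)=\max_{F,F'}\big[\hat W(\nu_F,\nu_{F'})-(\nu_F-\nu_{F'})(f_{F,F'})\big]+2\eta\operatorname{Lip}(f)+2\sup_p\mathbb E\|\tilde p-p\|_f .\tag{1}$$

Here $p$ ranges over distributions on $Y$, and $\tilde p$ is the empirical measure of $\lceil n/2\rceil$ samples from $p$. The three terms measure missed differences, sensitivity to mismatch, and sampling noise. The loss is convex, is coercive modulo constants, and uses no demonstrations.

**Algorithm 1.**

1. Split the demonstrations into parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, with empirical measures $\hat p_1$ and $\hat p_2$.
2. For each $\eta\in\{2^{-1},\dots,2^{-n}\}$ with $\mathcal G_\eta\neq\emptyset$, choose $f$ minimizing (1). Let $\nu_\eta$ be the $\nu_F$, $F\in\mathcal G_\eta$, that minimizes $\|\nu_F-\hat p_1\|_f$.
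3. Take $\hat p_1$ and all the $\nu_\eta$ as candidates. For each ordered pair, choose a 1-Lipschitz critic attaining their distance $\hat W$. Let $\hat\nu$ be the candidate closest to $\hat p_2$ in the resulting seminorm.
4. Return a policy $\hat\pi$ whose occupancy under $(\hat P,\hat\mu)$ is closest to $\hat\nu$ in $\hat W$. This is a linear program.

The algorithm does not need to know $M$, $d$, $L$, $\delta$ or $\xi$.

### 3.3 Convergence Analysis

Expectations below are over the demonstrations. The proof is deferred to Appendix C.

**Theorem 1 (Upper bound on the imitation gap).** *For every $0<\alpha<1/d$ there is $C=C(M,L,\alpha)$ such that, on every instance in $\mathcal P(\delta)$ and for all $n\ge2$,*

$$\mathbb E\operatorname{Gap}(\hat\pi)\le C\Big(\sqrt{\tfrac{\log n}{n}}+\bar\delta+\bar\delta^{\alpha}n^{-(1-\alpha)/d}\Big),\qquad \bar\delta=\delta+\xi.\tag{2}$$

*Moreover, on every instance, with no assumption on the source and with an absolute constant $C'$,*

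$$\mathbb E\operatorname{Gap}(\hat\pi)\le12\,\mathbb EW(\hat p,\nu_{\rm tar})+C'\Big(\xi+\sqrt{\tfrac{\log n}{n}}\Big).\tag{3}$$

**Remark.** The state count, action count and horizon enter only through $\xi$, so they are paid for with unlabeled data. Once $\bar\delta\le n^{-d/2}$, the rate in (2) is $\sqrt{\log n/n}$.

More generally, put $\beta=\alpha d/(1-\alpha)$, which can be any positive number below $d/(d-1)$. If $\bar\delta\le c\varepsilon$, then

$$O\big(\varepsilon^{-2}\log(1/\varepsilon)+\varepsilon^{-d}(\bar\delta/\varepsilon)^\beta\big)$$

demonstrations suffice for expected gap $\varepsilon$. Inequality (3) guards against negative transfer, since its first term is, up to a constant, the usual guarantee for target-only occupancy matching.

### 3.4 Rigidity of Cross-Domain Mappings

The set $\mathcal G_\eta$ is nonparametric, and the equicontinuity of its members alone gives no gain over target-only learning. The gain comes from the following theorem, proved in Appendix A.

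**Theorem 2 (Rigidity).** *For every $0<\alpha<1/d$ there are $C,r_0>0$, depending only on $(M,L,\alpha)$, with the following property. Let $s>0$ and $0<r\le r_0$, and let a metric space $Y$ admit an $s$-isometry from an admissible space. If $g:Y\to Y$ has $\operatorname{dis}g\le s$ and moves each point of an $r$-net by at most $s$, then*

$$\|g\|\le C\,(s+r^{1-\alpha}s^\alpha).$$

The triangle inequality gives only $O(r+s)$. In contrast, Theorem 2 with $r=r_0$ says that boundedly many points determine a correspondence to polynomial accuracy.

A dimension bound alone would not suffice. On a self-similar tree, swapping two tiny branches is an exact isometry that fixes a net.

## 4 Lower Bounds

Here the learner knows the target dynamics exactly and observes complete trajectories, including actions. The proof is deferred to Appendix D.

**Theorem 3 (Minimax lower bounds).** *Let $M=[0,1]^d$ and $1/d<a\le1$. There are $L,c>0$ for which the following hold.*

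*(a) For all $n\ge1$ and $0<\delta\le n^{-1/d}$, every learner satisfies*

$$\sup_{\mathcal P(\delta)}\mathbb E\operatorname{Gap}(\hat\pi)\ge c\big(n^{-1/2}+\delta^an^{-(1-a)/d}\big).$$

*(b) For all $n\ge1$ and $\delta>0$, every learner that ignores the source has worst-case expected gap at least $cn^{-1/d}$ on $\mathcal P(\delta)$.*

*(c) For all $\delta>0$, every learner without demonstrations has worst-case expected gap at least $c$ on $\mathcal P(\delta)$.*

**Remark.** By (a), no exponent above $1/d$ is valid in Theorem 1 for all $L$. The proof of Theorem 1 uses $\alpha<1/d$ only through Theorem 2, so the exponent there is optimal in the same sense.

Since $\mathcal P(\delta)$ grows with $\delta$, the two bounds also give an exact threshold. With known target dynamics, the minimax gap is $o(n^{-1/d})$ if and only if $\delta=o(n^{-1/d})$.

## 5 Related Work

**Guarantees for cross-domain learning.** The closest work is Chu et al. (2026), whose problem we study. Chen et al. (2026) give sample bounds for cross-domain reinforcement learning under a realizability condition on a given class of mappings. Kim et al. (2020) characterize alignments through MDP reductions. Our bounds need no rewards, proxy tasks or mapping class.

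**Identifiability of unpaired alignment.** Shrestha et al. (2026) identify a transfer map from one paired sample under Jacobian sparsity. Syrota et al. (2026) prove generic identifiability and consistency for exact isometries of smooth manifolds, without a rate. We allow symmetric, nonsmooth and mismatched domains, and estimate the expert's behavior even when the map is not identifiable. The target-only rate $n^{-1/d}$ is classical (Dudley, 1969; Singh and Póczos, 2018). Our selection rule follows Yatracos (1985).

**Rigidity.** Stability of approximate isometries is well studied in normed spaces (Väisälä, 2002) and on smooth Riemannian manifolds (Conti et al., 2024). For nonsmooth metrics, Newman (1931) and Repovš and Ščepin (1997) exclude small groups of exact symmetries. The latter result is the Lipschitz case of the Hilbert–Smith conjecture. A proof of the full conjecture has been announced (OpenAI, 2026) and is not used here. Theorem 2 is a quantitative counterpart for approximate symmetries, which do not form a group. To our knowledge it is new.

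## 6 Conclusion

We determined the demonstration complexity of semi-supervised CDIL on Lipschitz manifolds, up to a logarithm and an arbitrarily small loss in one exponent. An unknown correspondence is cheap to learn because a manifold has few approximate symmetries.

The result is statistical. Algorithm 1 enumerates maps and is not efficient, and we do not analyze AdaptDICE itself. The constant in (2) comes from a compactness argument and is not explicit. The unlabeled data must cover the target MDP, and the guarantee concerns Lipschitz state rewards. The exponent is optimal over all admissible geometries and all $L$, but a particular geometry may allow a better one.

# Appendices

## A Proof of Theorem 2

Groups of homeomorphisms carry the topology of locally uniform convergence. By Arzelà–Ascoli, a closed group of $L$-bi-Lipschitz homeomorphisms of $\mathbb R^d$ is locally compact. We use the following published facts.

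- **(F1)** In a locally compact group, a cyclic subgroup is discrete or relatively compact. A connected locally compact abelian group is a product of some $\mathbb R^j$ and a compact group (Hewitt and Ross, 1963, §9).
- **(F2)** A compact group acting faithfully on $\mathbb R^d$ by Lipschitz homeomorphisms is a Lie group (Repovš and Ščepin, 1997).
- **(F3)** A continuous torus action on $\mathbb R^d$ has finitely many distinct stabilizers (Mann, 1962).
- **(F4)** Let $V=(\mathbb Z/p)^k$ act on $S^d$, with $p$ prime. The fixed set of each subgroup $U$ has the mod-$p$ Čech cohomology of a sphere, of dimension $n(U)$ say, and $d-n(V)=\sum_{[V:U]=p}(n(U)-n(V))$ (Borel, 1960, Ch. XIII).
- **(F5)** Let $U$ be a nontrivial elementary abelian $p$-group. Every equivariant map from an $(N-1)$-connected finite free $U$-complex to a real representation of dimension at most $N$ with no nonzero fixed vector has a zero (Volovikov, 1996).

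The first lemma combines the classical averaging proof of Newman's theorem with the area formula.

**Lemma 1.** *Let $\Gamma$ be a compact group of $L$-Lipschitz homeomorphisms of $\mathbb R^d$ whose open subgroups all have index a power of a fixed prime $p$. If*

$$\liminf_{R\to\infty}R^{-1}\sup_{h\in\Gamma,\,|x|\le R}|hx-x|=0,$$

*then $\Gamma$ is trivial.*

*Proof.* The Haar average $f(x)=\int_\Gamma hx\,dh$ is Lipschitz and satisfies $f\circ h=f$. By Rademacher's theorem and the area formula, for almost every $y$ the map $f$ has an invertible derivative at every preimage of $y$. Fix such a $y$.

Choose $R>10|y|$ so that $\Gamma$ moves points of the closed ball $B_R$ by at most $R/10$. Then $f$ and every $h\in\Gamma$ have degree one over $y$ on $B_R$. In particular, every $h$ preserves orientation.

The set $f^{-1}(y)\cap B_R$ lies in $B_{R/5}$, so it is $\Gamma$-invariant. It is compact and discrete, hence finite. The local degrees of $f$ on it sum to one and are constant on orbits. Orbit sizes are powers of $p$, so some point $x$ of this set is fixed by $\Gamma$. Then $y=f(x)=x$. Thus $\Gamma$ fixes almost every point, and therefore every point. ∎

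**Lemma 2.** *If a finite elementary abelian $p$-group $U$ acts on $\mathbb R^d$ by $L$-Lipschitz maps, then every $x$ lies within $C(U,L,d)\operatorname{diam}(Ux)$ of a fixed point of $U$.*

*Proof.* Assume $U$ is nontrivial. Let $N=d|U|$, and let $Z$ be the join of $N+1$ copies of $U$. It is $N$-dimensional and $(N-1)$-connected, and $U$ permutes its simplices freely.

We construct an equivariant map $\psi:Z\to\mathbb R^d$, starting by sending the vertices to the orbit $Ux$. Suppose a skeleton maps into $B(x,r)$. Extend $\psi$, inside this convex ball, over one simplex from each orbit in the next dimension. Extend to the other simplices by equivariance. The new image lies in $B(x,Lr+\operatorname{diam}Ux)$. Hence $\psi(Z)\subset B(x,C\operatorname{diam}Ux)$.

Apply (F5) to $z\mapsto(\psi(u^{-1}z))_{u\in U}$, viewed in $(\mathbb R^d)^U$ modulo the diagonal. At a zero $z$, all the points $u^{-1}\psi(z)$ coincide, so $\psi(z)$ is fixed. ∎

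**Lemma 3 (Slowly moving maps are trivial).** *Let $g$ be a homeomorphism of $\mathbb R^d$ whose powers $g^j$, $j\in\mathbb Z$, are all $L$-Lipschitz. If $\|g^j\|\le Cj^\alpha$ for all $j\ge1$, where $0<\alpha<1/d$, then $g$ is the identity.*

*Proof.* **Step 1: every such map generates a relatively compact group.** The points $g^j(0)$, $0\le j\le J$, lie in a ball of radius $CJ^\alpha$. So some set of diameter one contains $g^j(0)$ for at least $cJ^{1-\alpha d}$ indices. Taking differences of indices and letting $J\to\infty$, we get $|g^j(0)|\le L$ for infinitely many $j$. These powers lie in a compact set, and (F1) gives the claim.

**Step 2: bounded displacement.** Put $u(j)=\max_{|i|\le j}\|g^i\|$, and suppose $u$ is bounded. Every nontrivial compact abelian group contains a nontrivial pro-$p$ subgroup for some $p$, because its dual has a nonzero quotient that is a $p$-group. Lemma 1 excludes such a subgroup in the closure of $\langle g\rangle$, so $g$ is the identity. It remains to derive a contradiction from $u(j)\to\infty$.

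**Step 3: rescaling produces a torus.** Fix $\beta\in(\alpha,1/d)$, and let $j_l$ maximize $u(j)/j^\beta$ over $j\ge l$. Then $u(mj_l)\le m^\beta u(j_l)$ for all integers $m\ge1$.

Choose a point that some $g^i$ with $|i|\le j_l$ moves by at least $u(j_l)/2$. Translate it to the origin and divide lengths by $u(j_l)$. Call the conjugated map $g_l$.

Along a subsequence, the sets $\{g_l^i:|i|\le j_l\}$ converge in the Hausdorff sense to a compact set $\Sigma$ of homeomorphisms. It has the following properties.

- It is symmetric, its elements commute, and it contains the identity and at least one other map.
- It is connected, because $\|g_l\|\to0$.
- Every element of $\Sigma^m$ is $L$-Lipschitz and has displacement at most $m^\beta$.

The closed group $K$ generated by $\Sigma$ is therefore connected, locally compact and abelian. By Step 1, each element of $\Sigma$ generates a relatively compact group. So $K$ is compact by (F1), and by (F2) it is a torus of some dimension $k\ge1$.

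**Step 4: orbits of dimension at most one are uniformly bounded.** Suppose the stabilizer $K_x$ has dimension $k-1$. The image of $\Sigma$ in the circle $K/K_x$ is connected, contains the identity, and generates a dense subgroup. It therefore contains a nontrivial arc, and $Kx=\Sigma^mx$ for some $m$ that depends only on $K_x$. By (F3), there is $B<\infty$ such that

$$\dim K_x\ge k-1\ \Longrightarrow\ \operatorname{diam}Kx\le B.$$

By (F3) again, we can choose a prime $p$ that divides the number of components of no stabilizer. Let $V\cong(\mathbb Z/p)^k$ consist of the elements of $K$ of order dividing $p$. Then $V\cap K_x$ lies in the identity component of $K_x$, so its rank is at most $\dim K_x$. Consequently,

$$x\text{ is fixed by a subgroup of index }p\text{ in }V\ \Longrightarrow\ \operatorname{diam}Vx\le B.\tag{4}$$

**Step 5: contradiction.** Along some sequence $R\to\infty$, the maps $x\mapsto v(Rx)/R$, $v\in V$, converge locally uniformly to an action of $V$ on $\mathbb R^d$.

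Suppose a subgroup $U$ of index $p$ fixes $x$ in this limit action. In the original action, the $U$-orbit of $Rx$ then has diameter $o(R)$. Lemma 2 gives a $U$-fixed point within $o(R)$ of $Rx$. By (4) and the Lipschitz bound, the $V$-orbit of $Rx$ has diameter $o(R)$. So $V$ fixes $x$ in the limit action.

Extend the limit action to $S^d$. We have shown that $n(U)=n(V)$ for every $U$ of index $p$, so (F4) gives $n(V)=d$. A proper closed subset of $S^d$ has no Čech cohomology in degree $d$, so the limit action is trivial. Lemma 1 now shows that $V$ is trivial, contradicting $k\ge1$. ∎

**Lemma 4.** *For $0<\alpha<1/d$ there is an integer $N=N(M,L,\alpha)$ with the following property. If $X$ is admissible and $g:X\to X$ satisfies $0<\|g\|\le1/N$ and $\operatorname{dis}g\le\|g\|/N$, then $\|g^j\|>j^\alpha\|g\|$ for some $2\le j\le N$.*

*Proof.* Otherwise take a counterexample $(X_N,g_N)$ for each $N$, and a point $x_N$ moved by at least $\|g_N\|/2$. Pass to a subsequence on which $x_N$ converges, and work in a chart around the limit.

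Divide lengths by $\|g_N\|$. If the rescaled distance from $x_N$ to the boundary of the half-space tends to infinity, center the chart at $x_N$. Otherwise, pass to a subsequence on which this distance is bounded, and center at the nearest boundary point. The rescaled charts exhaust a space $\Omega$, which is $\mathbb R^d$ or a closed half-space.

The rescaled metrics are uniformly bi-Lipschitz to the Euclidean one. The rescaled maps have displacement at most one and distortion at most $1/N$. A diagonal argument gives locally uniform limits $\sigma$ and $g$. Here $\sigma$ is a metric on $\Omega$ bi-Lipschitz to the Euclidean one, and $g\ne\mathrm{id}$ preserves $\sigma$. Powers converge too, so $\sigma(g^jx,x)\le j^\alpha$ for all $x$ and all $j\ge1$.

Two of the points $x,gx,\dots,g^Jx$ lie within $O(J^{\alpha-1/d})$ of each other. Hence $\inf_{j\ge1}\sigma(g^jx,x)=0$. The image of $g$ is closed, so it contains $x$. Thus $g$ is a homeomorphism whose powers are uniformly Lipschitz.

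If $\Omega$ is a half-space, $g$ preserves its boundary and extends to $\mathbb R^d$ by reflection, with the same bounds. In both cases Lemma 3 gives $g=\mathrm{id}$, a contradiction. ∎

*Proof of Theorem 2.* If $s\ge r/5$, use $\|g\|\le2r+2s$. Otherwise, let $\iota:X\to Y$ be the $s$-isometry, let $A$ be the net, and put $\tilde g=\iota^-g\iota$. This map has distortion at most $5s$ and moves the $2r$-net $\iota^-(A)$ by at most $6s$. Also $\|g\|\le\|\tilde g\|+5s$. Taking $r_0\le1/(10N)$ and renaming, we may assume $Y=X$, $s\le r$, $5r\le1/N$ and $\|g\|>0$.

By induction, $g^j$ has distortion at most $js$ and moves net points by at most $2js$. Hence $\|g^j\|\le2r+3js\le5r$ for $j\le r/s$.

Let $m$ be the largest integer in $[1,r/s]$ with $\|g^m\|\ge m^\alpha\|g\|$. If $Nm>r/s$, then $\|g\|\le5r(Ns/r)^\alpha$. Otherwise, the maximality of $m$ and Lemma 4, applied to $g^m$, force $\|g^m\|<N\operatorname{dis}g^m\le Nms$. Therefore

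$$m^\alpha\|g\|\le\min\{5r,Nms\}\le(5r)^{1-\alpha}(Nms)^\alpha .$$

Dividing by $m^\alpha$ completes the proof. ∎

## B Supporting Lemmas

**Lemma 5 (Model error).** *If $\xi\le1/8$, then $\hat P$ is communicating, $|\hat\rho-\rho_{\rm tar}|\le5\xi$, and $\operatorname{Gap}(\hat\pi)\le2\hat W(\hat\nu,\nu_{\rm tar})+7\xi$.*

*Proof.* Fix a goal $y$, let $h=T(\cdot,y)$, and let $\pi$ be optimal for reaching $y$. Away from $y$ we have $h=1+P^\pi h\ge1-\xi+\hat P^\pi h$. Iterating gives $\hat T\le T/(1-\xi)$, so $\hat D\le2D$. Exchanging the two models gives $T\le\hat T/(1-2\xi)$. Thus $\hat\rho/\rho_{\rm tar}$ lies between $1-3\xi$ and $1/(1-3\xi)$, which proves the metric bound.

The occupancies of any stationary policy in the two models differ by at most $\zeta/(1-\gamma)\le\xi$ in $\ell_1$. The expert is feasible in Step 4, so the optimal value there is at most $\hat W(\hat\nu,\nu_{\rm tar})+\xi$. The triangle inequality and $|\hat W-W|\le5\xi$ finish the proof. ∎

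**Lemma 6 (Selection).** *Let $\nu_i$ be finitely many distributions on $Y$ with critics $f_{ij}$, and put $b=\max_{i,j}[\hat W(\nu_i,\nu_j)-(\nu_i-\nu_j)(f_{ij})]$. If $i$ minimizes $\|\nu_i-\tilde p\|_f$, then for every $j$ and every distribution $p$,*

$$\hat W(\nu_i,p)\le b+(1+2\operatorname{Lip}f)\,\hat W(\nu_j,p)+2\|\tilde p-p\|_f .$$

*Proof.* We have $\hat W(\nu_i,\nu_j)\le b+\|\nu_i-\nu_j\|_f\le b+2\|\nu_j-\tilde p\|_f$. Now use $\|\nu_j-p\|_f\le\operatorname{Lip}(f)\hat W(\nu_j,p)$ and the triangle inequality. ∎

From here through Lemma 8, assume (A1), and let $\eta\ge\delta$ be dyadic with $\mathcal G_\eta\ne\emptyset$. Both $\mathcal S_{\rm src}$ and $Y$ then admit $3\eta$-isometries from $X$. Pulling back to $X$ shows that, in either space, a ball of radius $R\ge u\ge32\eta$ contains at most $C(R/u)^d$ points at mutual distance greater than $u$.

For dyadic $u\in[32\eta,1]$, choose nested maximal sets $A_u\subset Y$ and $A'_u\subset\mathcal S_{\rm src}$ with mutual distances greater than $u$. These are $u$-nets of size at most $Cu^{-d}$. They are single points when $u=1$.

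**Lemma 7 (Sampling error).** *Let $r\in[32\eta,1]$ be dyadic, and let $\mathcal H$ be a finite set of 2-Lipschitz functions on $Y$. For $p,\tilde p$ as in (1),*

$$\mathbb E\hat W(\tilde p,p)\le C\Big(r+\frac{r^{1-d/2}}{\sqrt n}\Big),\qquad \mathbb E\max_{h\in\mathcal H}|(\tilde p-p)(h)|\le C\,\frac{r^{1-d/2}+r\sqrt{\log(2|\mathcal H|)}}{\sqrt n}.$$

*Proof.* This is Dudley's argument. Round $y$ successively to $A_r,A_{2r},\dots,A_1$, obtaining $q_r(y),q_{2r}(y),\dots$. For a 2-Lipschitz $h$, the increment $h\circ q_u-h\circ q_{2u}$ is a function of $q_u$ bounded by $4u$. The empirical law of $q_u$ has expected $\ell_1$ error at most $C\sqrt{u^{-d}/n}$.

Since $d\ge3$, summing over $u$ bounds the expected supremum of $|(\tilde p-p)(h\circ q_r)|$ over all such $h$ by $Cr^{1-d/2}/\sqrt n$. The remainder $h-h\circ q_r$ is bounded by $2r$. This gives the first claim directly, and the second by Hoeffding's maximal inequality. ∎

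## C Proof of Theorem 1

Let $r_n$ be dyadic with $n^{-1/d}/2<r_n\le n^{-1/d}$. Take $r_0\le1$ in Theorem 2 to be dyadic.

**Lemma 8 (Good critics exist).** *There are $C_0,C$, depending only on $(M,L,\alpha)$, such that whenever $C_0\eta\le r_n\le r_0$,*

$$\min_f\mathcal L_\eta(f)\le C\Big(\ell\Delta+\sqrt{\log(1/\eta)/n}\Big),\qquad\text{where }\ \Delta=\eta^\alpha r_n^{1-\alpha},\quad\ell=\log_2(r_n/\eta).$$

*Proof.* Put $\theta=\Delta/r_n$ and $R=\min\{r_0,\ r_n(r_n/\eta)^2\}$. We use the dyadic scales $r\in[r_n,R]$, of which there are at most $2\ell+1$. Choosing $C_0$ large makes $\Delta/\eta$ exceed any required constant.

**Step 1: encoding the mappings.** The *$r$-code* of $F\in\mathcal G_\eta$ records:

- the point of $A'_u$ nearest to $F^-(y)$, for each dyadic $u\in[r,1]$ and each $y\in A_u$;
- the point of $A'_{32\eta}$ nearest to $F^-(y)$, for each $y\in A_r$.

We count codes as in the Kolmogorov–Tikhomirov bound for Lipschitz functions. Given level $2u$, each entry at level $u$ lies within $6u$ of a known point, so it has $O(1)$ possible values. Each entry of the last list then has $O((r/\eta)^d)$ possible values. Hence

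$$\log\#\{r\text{-codes}\}\le Cr^{-d}\log(r/\eta).\tag{5}$$

Let $\mathcal N_r$ consist of the self-maps of $Y$ that have distortion at most $4\eta$ and move each point of $A_r$ by at most $66\eta$. The nets are nested, so $\mathcal N_r\subset\mathcal N_{2r}$.

If $F$ and $F'$ have the same $r$-code, then $F^-$ and $F'^-$ differ by at most $64\eta$ on $A_r$. Therefore

$$g=F'F^-\in\mathcal N_r,\qquad\hat\rho(gFx,F'x)\le3\eta\quad\text{for all }x.\tag{6}$$

**Step 2: adding shortcuts.** Let $\sigma_r(y,y')$ be the least cost of a directed chain from $y$ to $y'$ with two kinds of step. An ordinary step costs its $\hat\rho$-length. A shortcut $z\to g(z)$, with $g\in\mathcal N_r$, costs $\Delta$. We claim that

$$\hat\rho-C\theta r\le\sigma_r\le\hat\rho.\tag{7}$$

Only the first inequality needs proof. Consider a chain with ordinary cost $b$ and $J\ge1$ shortcuts, and let $h$ be the composition of its shortcut maps. Induction along the chain gives $\hat\rho(y',hy)\le b+4J\eta$. The map $h$ has distortion at most $4J\eta$ and moves $A_r$ by at most $70J\eta$. By Theorem 2,

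$$\hat\rho(y,y')\le b+CJ\eta+Cr^{1-\alpha}(J\eta)^\alpha=b+CJ\eta+C(J\Delta)^\alpha(\theta r)^{1-\alpha}.$$

By Young's inequality and the choice of $C_0$, the right side is at most $b+J\Delta+C'\theta r$. This proves (7).

**Step 3: decomposing a test function.** For a 1-Lipschitz $\phi:Y\to[0,1]$, define

$$\phi_r(y)=\min_{y'}\,[\phi(y')+\sigma_r(y,y')].$$

This function is 1-Lipschitz, takes values in $[0,1]$, and lies within $C\theta r$ of $\phi$ by (7). It satisfies $\phi_r(y)\le\phi_r(gy)+\Delta$ for $g\in\mathcal N_r$. Applying (6) in both orders gives $|\phi_r(Fx)-\phi_r(F'x)|\le2\Delta$ whenever $F$ and $F'$ share an $r$-code. For $r<R$, the same holds for $\phi_{2r}$.

Let $\mathcal H_r$ be the compact set of 2-Lipschitz functions $h$ such that:

- $|h(Fx)-h(F'x)|\le4\Delta$ for all $x$, whenever $F$ and $F'$ share an $r$-code;
- $|h|\le C_1\theta r$ if $r<R$, and $|h|\le1$ if $r=R$.

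For a suitable constant $C_1$, we have $\phi_r-\phi_{2r}\in\mathcal H_r$ for $r<R$, and $\phi_R\in\mathcal H_R$. These pieces sum to $\phi_{r_n}$, which is within $C\Delta$ of $\phi$.

**Step 4: defining the critics.** Fix one representative mapping for each code, and write $F_r$ for the representative of the $r$-code of $F$. For each ordered pair of $r$-codes, fix a maximizer $h_r$ of $(\nu_{F_r}-\nu_{F'_r})(h)$ over $h\in\mathcal H_r$. Set $f_{F,F'}=\sum_rh_r$.

For any $h\in\mathcal H_r$, replacing $(F,F')$ by $(F_r,F'_r)$ changes $(\nu_F-\nu_{F'})(h)$ by at most $8\Delta$. Apply Step 3 to a function $\phi$ attaining $\hat W(\nu_F,\nu_{F'})$, and compare each piece with the corresponding $h_r$. This gives

$$\hat W(\nu_F,\nu_{F'})\le(\nu_F-\nu_{F'})(f_{F,F'})+C\Delta+16(2\ell+1)\Delta.$$

Also $\operatorname{Lip}f\le2(2\ell+1)$. So the first two terms of (1) are $O(\ell\Delta)$.

We bound the third term scale by scale. For $r<R$, (5) and Hoeffding's maximal inequality give a contribution of at most

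$$C\theta r\sqrt{r^{-d}\ell/n}\le C\Delta\sqrt\ell\,(r/r_n)^{1-d/2}.$$

These contributions sum to $O(\Delta\sqrt\ell)$.

At scale $R$, (5) and Lemma 7 give $CR^{1-d/2}\sqrt{\log(R/\eta)/n}$. If $R=r_0$, this is $O(\sqrt{\log(1/\eta)/n})$. Otherwise it is at most $Cr_n(\eta/r_n)^{d-2}\sqrt\ell\le C\ell\Delta$. ∎

*Proof of Theorem 1.* The gap is at most one, so we may assume $\xi\le1/8$. Step 3 of the algorithm has at most $n+1$ candidates, all independent of $\hat p_2$. Apply Lemma 6 with $b=0$, Hoeffding's maximal inequality, and Lemma 5. For each candidate $\nu$, we get

$$\mathbb E\operatorname{Gap}(\hat\pi)\le6\,\mathbb E\hat W(\nu,\nu_{\rm tar})+7\xi+C'\sqrt{\log n/n}.\tag{8}$$

Conditioning on the first part of the sample and applying Jensen's inequality gives $\mathbb EW(\hat p_1,\nu_{\rm tar})\le2\,\mathbb EW(\hat p,\nu_{\rm tar})$. Taking $\nu=\hat p_1$ in (8) proves (3).

For (2), we may assume that $n$ exceeds a constant. Fix $\alpha'\in(\alpha,1/d)$, and take $C_0$ and $r_0$ for this exponent. Let $\eta$ be the smallest dyadic number that is at least $\max\{\delta+5\xi,\ n^{-1/\alpha}\}$. Then $\eta\ge2^{-n}$ and $r_n\le r_0$. The claim is trivial if $\eta>1/32$. Otherwise, Lemma 5 gives $F^*\in\mathcal G_\eta$ and $\hat W(\nu_{F^*},\nu_{\rm tar})\le\eta$.

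If $C_0\eta>r_n$, Lemma 7 with $r=\max\{32\eta,r_n\}$ gives $\mathbb E\hat W(\hat p_1,\nu_{\rm tar})\le C\eta$.

If $C_0\eta\le r_n$, Lemmas 6 and 8 give

$$\mathbb E\hat W(\nu_\eta,\nu_{\rm tar})\le\eta+\min_f\mathcal L_\eta(f)\le C\Big(\eta^\alpha r_n^{1-\alpha}+\sqrt{\log n/n}\Big),$$

because $\ell\,(\eta/r_n)^{\alpha'-\alpha}$ is bounded. In both cases, (8) yields (2). ∎

## D Proof of Theorem 3

### D.1 The parametric term and part (c)

Take the grid $\{0,\dots,q\}^d$, with deterministic moves to neighbors and an action that stays in place. For large even $q$ and $L\ge d$, condition (A1) holds.

Start at the center. The experts $\pi_\pm$ first step right with probability $1/2\pm\epsilon$, and left otherwise. They continue in that direction to the boundary and stay there. The source expert is $\pi_+$, and the target expert is $\pi_+$ or $\pi_-$. The identity or a reflection gives (A2) with zero error.

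Choose $\gamma^{q/2}\ge1/2$. Testing with the first coordinate shows that the two occupancies are at least $\epsilon/d$ apart. Each trajectory reveals one coin flip. Le Cam's two-point bound with $\epsilon=1/(8\sqrt n)$ therefore gives a gap of at least $cn^{-1/2}$. With no demonstrations, take $\epsilon=1/2$ to obtain (c).

### D.2 A geometry with a snowflake line

Write points of $\mathbb R^d$ as $p=(x_p,z_p)\in\mathbb R^{d-1}\times\mathbb R$. Let $\rho_a$ be the path metric with length element $|x_p|^{a-1}|dp|$. This is a conformal Grushin metric in the sense of Romney (2016). It satisfies

$$\rho_a(p,p')\asymp|p-p'|\,(|x_p|+|p-p'|)^{a-1}.\tag{9}$$

For the lower bound, consider the part of a path inside the Euclidean ball $B(p,|p-p'|)$. For the upper bound, use the segment when $|p-p'|<|x_p|/2$. Otherwise move both points radially to the axis $\{x=0\}$, and join the two axis points by a rectangular detour of width $|p-p'|$.

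We use the main construction of Romney and Vellis (2017, §1.1 and §4).

> For each rational $a\in(1/d,1/(d-1)]$ there is a quasisymmetric homeomorphism $\Phi$ of $\mathbb R^d$ such that $|x_p|^{1-a}\Phi$ is bi-Lipschitz on $B(p,|x_p|/2)$, with a constant independent of $p$.

It follows that $|\Phi p-\Phi p'|$ also obeys (9). This is immediate when $s=|p-p'|<|x_p|/2$. Otherwise move $p$ a distance $s$ directly away from the axis to $p_1$, and take $p_2$ at distance $s/4$ from $p_1$. Then $s\le|x_{p_1}|\le3s$, and quasisymmetry gives

$$|\Phi p-\Phi p'|\asymp|\Phi p-\Phi p_1|\asymp|\Phi p_1-\Phi p_2|\asymp s^a.$$

After scaling $\Phi$, there is thus a constant $\Lambda$ with

$$\rho_a(p,p')\le|\Phi p-\Phi p'|\le\Lambda\rho_a(p,p').\tag{10}$$

For $a=1$, the identity satisfies (10). Since $\delta\le n^{-1/d}$, the bound in (a) weakens as $a$ increases. It therefore suffices to prove (a) for the rational values above.

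Let $Q$ be the closed Euclidean unit ball. For $|t|\le1/2$, define

$$g_t(p)=\big(x_p,\ z_p+t(1-|p|)_+\big).$$

This homeomorphism preserves $Q$ and fixes $\partial Q$ pointwise. It preserves $x_p$ and changes Euclidean lengths by a factor $1+O(|t|)$. Hence it changes $\rho_a$-distances in $Q$ by $O(|t|)$. However, by (9), it moves the origin a distance of order $|t|^a$.

### D.3 Many independent approximate symmetries

Take $w=c_1n^{-1/d}$, with $c_1$ small. Place $2n$ translates $Q_1,\dots,Q_{2n}$ of $w\Phi(Q)$ inside the cube, at mutual distance at least $w$. Each $Q_i$ carries a copy of the metric $w\rho_a$.

Define $\rho_X$ as the infimum of costs of chains. A step is either a Euclidean segment, charged its length, or a step within one $Q_i$, charged $w\rho_a$. By (10), $\Lambda^{-1}|y-y'|\le\rho_X(y,y')\le|y-y'|$.

Fix $t\in(0,1/2]$. For $b\in\{\pm1\}^{2n}$, let $G_b$ act as $g_{b_it}$ on $Q_i$ and as the identity elsewhere. We claim that $\operatorname{dis}G_b\le Ctw$.

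Consider a chain that starts in the interior of some $Q_i$. Follow it until it first leaves this interior, splitting a Euclidean step at $\partial Q_i$ if necessary. If it never leaves, follow it to its end. Replace this portion by a single step within $Q_i$. By (10), the cost does not increase. Do the same at the other end of the chain.

Applying $G_b$ to the two endpoints now affects only the first and last steps, each by $O(tw)$. The same argument applies to $G_b^{-1}$, which proves the claim.

Let $o_i$ and $u_i^\pm$ be the copies in $Q_i$ of the origin and of $(0,\pm t)$. Then $G_bo_i=u_i^{b_i}$. The $4n$ points $u_i^\pm$ have mutual distance at least $cwt^a$.

### D.4 The MDP and the testing argument

Let $\mathcal S$ be a sufficiently fine finite net of $X$ that contains all the $o_i$ and $u_i^\pm$. Rescale the metric by a bounded factor so that $\mathcal S$ has diameter one, and call it $\rho$. Let $\tau$ be its least positive distance.

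The action set is $\mathcal S$. At state $s$, action $s'\ne s$ moves to $s'$ with probability $\tau/\rho(s,s')$ and otherwise stays at $s$. Action $s$ stays at $s$. By the triangle inequality, no action reduces the distance to a goal by more than $\tau$ in expectation. Repeating the direct action attains this rate. Hence $T=\rho/\tau$, and the travel-time metric is $\rho$.

Use this MDP for both domains, with the initial state uniform on the $o_i$. The source expert stays in place. The target expert with parameter $b$ moves from $o_i$ to $u_i^{b_i}$ and stays there. Choose $\gamma$ so that, from every start, its occupancy at $o_i$ is at most $\min\{\delta,1/8\}$.

Set $t=c_2\delta/w$. For small $c_2$ we have $t\le1/2$, and rounding $G_b$ to $\mathcal S$ gives a map that satisfies (A2). Condition (A1) holds with $L$ depending only on $a$ and $d$. So all these instances belong to $\mathcal P(\delta)$.

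Draw $b$ uniformly. A trajectory depends only on the bit of its starting point, so the set $I$ of unvisited starts has at least $n$ elements. Let $2\omega$ be the least distance between the points $u_i^\pm$, and define

$$\phi(s)=\sum_{i\in I}b_i\Big[\big(\omega-\rho(s,u_i^+)\big)_+-\big(\omega-\rho(s,u_i^-)\big)_+\Big].$$

The centers are at least $2\omega$ apart, so $\phi$ is 1-Lipschitz and $|\phi|\le\omega$. Given the data, the bits in $I$ remain independent and uniform, so $\mathbb E\,\nu^{\hat\pi}(\phi)=0$. For the expert,

$$\nu_{\rm tar}(\phi)\ge\frac{|I|}{2n}\Big(\frac78-\frac18\Big)\omega\ge\frac{3\omega}8.$$

Therefore

$$\mathbb E\operatorname{Gap}(\hat\pi)\ge\frac{3\omega}{8}\ge cwt^a\ge c'\delta^an^{-(1-a)/d}.$$

Together with D.1, this proves (a).

For (b), run the construction with $a=1$ and $t=1/2$, and make the source expert equal to the target expert. With a sufficiently fine net, these instances belong to $\mathcal P(\delta)$ for any prescribed $\delta>0$. A learner that ignores the source still has no information about the bits in $I$. The same calculation gives an expected gap of at least $cw\ge c'n^{-1/d}$. ∎
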